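# Unimodality and Multimodality of the Average AoI in M/G/1/1 Queues with Probabilistic Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a single-source M/G/1/1 status update system in which an arriving packet preempts the packet in service with probability $\theta$. We ask how many local minima the average age of information (AoI) and the average peak AoI (PAoI) can have as functions of $\theta$. If the service time is a generalized gamma convolution, we prove that the average AoI is strictly unimodal at every arrival rate. This class includes the log-normal, gamma, Pareto, and inverse Gaussian distributions. Within it, we determine exactly when $\theta=0$ or $\theta=1$ is optimal. The average PAoI has at most as many local minima as the service time density has modes, except that it is constant when the service time is uniform on an interval $[0,c]$. The average AoI obeys no such bound: for one fixed decreasing log-concave density, its number of local minima grows without bound with the arrival rate.

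## I. Introduction

A monitor that acts on remote measurements needs them to be recent. The age of information (AoI) [1] and the peak AoI (PAoI) [2] quantify this requirement. In a server without a buffer, both depend on how often a new packet may displace an older one.

Moltafet, Sadjadpour, Rezki, Codreanu, and Yates [3] derived both metrics for the M/G/1/1 queue in which preemption occurs with a fixed probability $\theta$. For a log-normal service time, they found that the best $\theta$ can lie strictly between 0 and 1, and they reported similar behavior for gamma service times. Their formulas do not show whether the best $\theta$ is unique, or whether a local search will find it. This paper asks which properties of the service time control the number of local minima.

### A. Contributions

We prove that the average AoI is strictly unimodal in $\theta$, at every arrival rate, when the service time is a generalized gamma convolution (GGC). For this class, we also give necessary and sufficient conditions for each of $\theta=0$ and $\theta=1$ to be the optimal probability.

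For the average PAoI, we bound the number of local minima by the number of modes of the service time density. The bound is attained, and the only exceptions are the uniform distributions on intervals $[0,c]$.

Finally, we show that the GGC assumption cannot be replaced by monotonicity and log-concavity of the density, or by self-decomposability.

### B. Related work

The policies $\theta=0$ and $\theta=1$ were analyzed for general service times in [4]. Conditions under which these two policies are optimal were studied in [5]. Probabilistic preemption was treated for phase-type distributions in [6] and for general service times in [3].

The closest work is that of Akar et al. [7]. For the log-normal distribution used in [3], they observed numerically that both averages are unimodal in $\theta$, and they proposed golden-section search on that basis. They also observed that the optimal $\theta$ decreases with the arrival rate. We prove the first observation for all GGC service times and show that the second does not extend to this class. We know of no earlier proof of unimodality, even for log-normal service.

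Policies that use the elapsed service time or the current AoI were studied in [7]–[9]. We optimize only over the fixed probability $\theta$.

The busy period of our queue is a completion time under Poisson restart [10]. The mean of such a completion time, and its relation to the variance, are known [10] and appear in Lemma 1. Multiple local minima are known to occur in other restart problems [11]. Our PAoI argument uses the ideas of variation diminution [12] and of l'Hôpital-type rules for oscillation [13].

## II. System Model and Main Results

Packets arrive at a bufferless server as a Poisson process of rate $\lambda\in(0,\infty)$. Their service times are independent copies of a random variable $U>0$ with density $f_U$ and tail $\bar F(t)=\Pr(U>t)$. Write $u_j=\mathbb E[U^j]$, which may be infinite, and
$$L(r)=\mathbb E[e^{-rU}],\qquad \Phi(r)=-\ln L(r).$$

**Probabilistically Preemptive Policy [3]:** A packet that finds the server idle is served. A packet that finds it busy replaces the packet in service with probability $\theta$ and is dropped otherwise.

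### A. Definitions

The AoI is the time since the generation of the last delivered packet, and $\Delta$ denotes its time average. The average of its values just before deliveries is the average PAoI $\bar A$. At $\theta=0$,
$$\Delta=\frac1\lambda+u_1+\frac{\lambda u_2}{2(1+\lambda u_1)},\qquad \bar A=\frac1\lambda+2u_1,\tag{1}$$
where $\Delta=\infty$ if $u_2=\infty$.

A function on $[0,1]$ is *strictly unimodal* if, for some $\theta^*\in[0,1]$, it is strictly decreasing on $[0,\theta^*]$ and strictly increasing on $[\theta^*,1]$. Local minima at the endpoints are counted throughout.

The density has *at most $n$ modes* if there are points $0=\xi_0\le\xi_1\le\dots\le\xi_{2n}=\infty$ such that, on $[\xi_{i-1},\xi_i]\cap(0,\infty)$, it is nondecreasing for odd $i$ and nonincreasing for even $i$. It may be infinite at the points $\xi_i$.

The service time is a (nonconstant) *GGC* if
$$\Phi(r)=br+\int_{(0,\infty)}\ln(1+r/x)\,\tau(dx)\tag{2}$$
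for some $b\ge0$ and some nonzero measure $\tau$. This class contains the log-normal [14], gamma, Pareto, and inverse Gaussian distributions, and the Weibull distributions of shape at most one. It is closed under positive shifts and independent sums [15].

Every GGC is *self-decomposable*, meaning that it is infinitely divisible with Lévy density $k(t)/t$ for a nonincreasing $k$. Hence its density has one mode [16].

### B. Main results

**Theorem 1.** *If $U$ is a GGC, then for every $\lambda$ the average AoI is strictly unimodal in $\theta\in[0,1]$. In particular, its minimizer $\theta^*$ is unique.*

**Corollary 1.** *Let $U$ be a GGC.*

*(i) We have $\theta^*=1$ if and only if*
$$\lambda\Phi'(\lambda)\le\tanh\Phi(\lambda).\tag{3}$$
*There is a threshold $\lambda_1\in[0,\infty]$ such that (3) holds exactly when $\lambda\le\lambda_1$.*

*(ii) We have $\theta^*=0$ if and only if $u_3<\infty$ and*
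$$\frac\gamma3+\frac{\beta-1}{\rho}\le1-\frac{\rho}{1+\rho}\cdot\frac{\beta(2-\beta)}4,\tag{4}$$
*where $\rho=\lambda u_1$, $\beta=u_2/u_1^2$, and $\gamma=u_3/u_1^3$.*

**Theorem 2.** *Suppose that $f_U$ has at most $n$ modes. If $U$ is uniform on some interval $[0,c]$, then $\bar A=1/\lambda+c$ for all $\theta$. Otherwise:*

*(i) $\bar A$ has at most $n$ local minima in $[0,1]$;*

*(ii) $\bar A$ is strictly unimodal if $n=1$, and strictly decreasing if $f_U$ is nonincreasing.*

*For every $n$, the bound in (i) is attained by some density and arrival rate.*

**Theorem 3.** *(i) There is a density, decreasing and log-concave on its support $(0,t_0]$, for which $\Delta$ has at least $(\ln\lambda)/(2\pi)-C$ local minima in $[0,1]$. The constant $C$ does not depend on $\lambda$.*

*(ii) There are a self-decomposable service time and a constant $c_0>0$ with the following properties. For all large $\lambda$, $\Delta$ has a local minimum of value at least $c_0$, while its value at $\theta=1$ tends to zero as $\lambda\to\infty$.*

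**Remark 1.** Theorems 1 and 2 justify the search over $\theta$ proposed in [7], for both metrics and every GGC service time. For the density in Theorem 3(i), the average PAoI is strictly decreasing while the average AoI oscillates. Those oscillations are shallow, but part (ii) shows that a local minimum can be worse than the global one by an arbitrarily large factor.

## III. Proofs of the Main Results

Fix $\lambda$ and put $a=1/\lambda$. We use the preemption rate $r=\theta\lambda$ as the variable, and primes denote derivatives in $r$. For $r>0$, define
$$G=\int_0^\infty e^{-rt}\bar F(t)\,dt=\frac{1-L}{r},\qquad m=\frac GL,\qquad w=\frac m{a+m}\in(0,1).$$

By [3, Lemma 2], the duration $T$ of a completed service has density $e^{-rt}f_U(t)/L$. The duration $Z$ of a preempted service has density $e^{-rt}\bar F(t)/G$. Their cumulants are
$$t_j=(-1)^j(\ln L)^{(j)},\qquad z_j=(-1)^j(\ln G)^{(j)},$$
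so that $t_j'=-t_{j+1}$, $z_j'=-z_{j+1}$, and $t_2,z_2>0$. We also put
$$d=\frac{m'}m=t_1-z_1,\qquad y=\frac{t_2}{t_1}.$$

### A. The averages and their derivatives

**Lemma 1.** *For any service time density and any $r>0$, we have $t_1<m$ and $d\le m/2$. The averages are*
$$\bar A=a+m+t_1,\tag{5}$$
$$\Delta=a+t_1+w(m-d)=\frac1{rL}-\Big(\frac1r-a\Big)\frac{a+t_1}{a+m},\tag{6}$$
*and they tend to the values in (1) as $r\downarrow0$. Moreover,*
$$\Delta'=wd\,[(2-w)m-(1-w)d]-(1-w)t_2-wz_2,\tag{7}$$
$$\begin{aligned}\Delta''={}&\frac{wm''}{m}[(2-w)m-3(1-w)d]+(1-w)t_3+wz_3\\&+2w(1-w)d^2[(1-w)m+(1+w)d].\end{aligned}\tag{8}$$

*Proof.* Let $Y$ be the interdeparture time. By [3, Theorem 1],
$$\bar A=t_1+\mathbb E[Y],\qquad \Delta=t_1+\frac{\mathbb E[Y^2]}{2\mathbb E[Y]},$$
and
$$\mathbb E[e^{sY}]=\frac{\lambda(r-s)L(r-s)}{(\lambda-s)(rL(r-s)-s)}=\frac1{1-as}\cdot\frac1{1-s\,m(r-s)}.$$
The two factors are the moment generating functions of the idle and busy periods. The second equals $1+ms+(m^2-m')s^2+O(s^3)$. The busy period therefore has variance $m^2-2m'\ge0$, which gives $d\le m/2$.

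The same expansion gives $\mathbb E[Y]=a+m$ and $\mathbb E[Y^2]/2=a(a+m)+m^2-m'$. This proves (5) and the first form of (6).

Differentiating $1+rm=1/L$ yields $m^2-m'=(m-t_1)(m+1/r)$. This gives $t_1<m$ and the second form of (6).

As $r\downarrow0$, both $m$ and $t_1$ tend to $u_1$. If $u_1<\infty$, then also $z_1\to u_2/(2u_1)$. If $u_1=\infty$, then $\Delta\ge t_1\to\infty$. This gives the limits (1).

Finally, (7) and (8) follow by differentiating the first form of (6), using
$$w'=w(1-w)d,\qquad d'=z_2-t_2=\frac{m''}m-d^2.\qquad\blacksquare$$

We use (5) and (6) to define $\bar A$ and $\Delta$ for $r>\lambda$ as well.

### B. Proof of Theorem 1

We will compare (8) with (7) term by term. The next proposition shows that the single multiplier $y$ works for all three terms involved.

**Proposition 1.** *If $U$ is a GGC, then at every $r>0$:*

*(a) $t_3\ge yt_2$;*

*(b) $m''\ge-ym'$, provided that $m'>0$;*

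*(c) $z_3\ge yz_2$.*

*Proof.* By (2),
$$t_1=b+\int\frac{\tau(dx)}{x+r},\qquad t_2=\int\frac{\tau(dx)}{(x+r)^2},\qquad t_3=2\int\frac{\tau(dx)}{(x+r)^3}.$$

(a) The Cauchy–Schwarz inequality gives $t_1t_3\ge2t_2^2$, which implies the claim.

(b) Put $c=rt_1$ and $v=ry$. Define a random variable $X\in[0,1)$ as follows. Its law has mass $b/t_1$ at zero, and the rest is the image of $\tau(dx)/(t_1(x+r))$ under $x\mapsto r/(x+r)$. Then $\mathbb E[X]=v\in(0,1)$ and $\Phi=c\,\mathbb E[\ell(X)]$, where
$$\ell(x)=-\frac{\ln(1-x)}x=\sum_{j\ge0}\frac{x^j}{j+1}.$$
Since $\ell$ is convex,
$$\Phi\ge c\,\ell(v).\tag{9}$$
Equivalently, $L\le(1-v)^k$ with $k=c/v$.

Differentiating $rm=e^\Phi-1$ twice gives
$$r^2Lm'=L-1+c,$$
$$r^3L(m''+ym')=c(c-v)-(2-v)(L-1+c).\tag{10}$$
If $m'>0$, then (9) and Taylor's formula give
$$0<L-1+c\le(1-v)^k-1+kv=k(k-1)\int_0^v(v-s)(1-s)^{k-2}\,ds.$$
Hence $k>1$, and the integral is at most
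$$\int_0^v\frac{v-s}{1-s}\,ds=v+(1-v)\ln(1-v)\le\frac{v^2}{2-v}.$$
The last step uses $-\ln(1-v)\ge2v/(2-v)$. Since $k(k-1)v^2=c(c-v)$, the right side of (10) is nonnegative.

(c) For a positive function $g$, write $\mathcal Dg=-(\ln g)'''-y(\ln g)''$. We must show that $\mathcal DG\ge0$. Factor
$$G=\sigma H,\qquad \sigma=\frac\Phi r,\qquad H=\int_0^1e^{-s\Phi}\,ds.$$
Then $\mathcal DG=\mathcal D\sigma+\mathcal DH$, and we treat the two factors separately.

*The factor $H$.* Let $s_1,s_2,s_3$ be the cumulants of the density proportional to $e^{-s\Phi}$ on $[0,1]$. The chain rule gives
$$(\ln H)''=s_2t_1^2+s_1t_2,\qquad -(\ln H)'''=s_3t_1^3+3s_2t_1t_2+s_1t_3.$$
Therefore
$$\mathcal DH=s_3t_1^3+2s_2t_1t_2+s_1(t_3-yt_2).$$
Clearly $s_1,s_2>0$. A positive variable with a nonincreasing density is the product of a uniform variable on $[0,1]$ and an independent positive variable (Khinchine's representation). If the latter has moments $\mu_j$, then $\mu_1\mu_3\ge\mu_2^2$ gives
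$$s_3=\frac{\mu_3-2\mu_1\mu_2+\mu_1^3}4\ge\frac{(\mu_2-\mu_1^2)^2}{4\mu_1}\ge0.$$
Together with (a), this proves $\mathcal DH\ge0$.

*The factor $\sigma$.* By (2) and Tonelli's theorem,
$$\sigma=b+\int_0^\infty\frac{\tau((0,x])}{x(x+r)}\,dx.$$
The numbers $e_j=(-1)^j\sigma^{(j)}/(j!\,\sigma)$ are therefore positive. By Cauchy–Schwarz, they satisfy $e_2\ge e_1^2$ and $e_1e_3\ge e_2^2$. We have
$$(\ln\sigma)''=2e_2-e_1^2\ge0,\qquad -(\ln\sigma)'''=6e_3-6e_1e_2+2e_1^3.$$
With $q=e_2/e_1$, it follows that
$$-(\ln\sigma)'''-2q(\ln\sigma)''\ge2e_1(q-e_1)^2\ge0.$$
It remains to show that $2q=-\sigma''/\sigma'\ge y$.

Let $\pi(t)=t^{-1}\int e^{-xt}\tau(dx)$ be the Lévy density of $U$, and let $\Pi(t)=\int_t^\infty\pi(x)\,dx$. Then
$$\Phi=br+\int_0^\infty(1-e^{-rt})\pi(t)\,dt,\qquad \sigma=b+\int_0^\infty e^{-rt}\Pi(t)\,dt.$$
The function $\pi$ is a product of log-convex functions, so it is log-convex. Consequently,
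$$\frac{\Pi(t)}{\pi(t)}=\int_0^\infty\frac{\pi(t+x)}{\pi(t)}\,dx$$
is nondecreasing in $t$. Under the density proportional to $t\pi(t)e^{-rt}$, this ratio is thus nonnegatively correlated with $t$. That is,
$$-\frac{\sigma''}{\sigma'}=\frac{\int t^2\Pi(t)e^{-rt}dt}{\int t\,\Pi(t)e^{-rt}dt}\ge\frac{\int t^2\pi(t)e^{-rt}dt}{\int t\,\pi(t)e^{-rt}dt}=\frac{t_2}{t_1-b}\ge y.$$
Hence $\mathcal D\sigma\ge0$, which proves (c). $\blacksquare$

**Proposition 2.** *Let $U$ be a GGC and let $r>0$. If $d\le0$, then $\Delta'<0$. If $d>0$, then*
$$\Delta''+y\Delta'>0.\tag{11}$$

*Proof.* Since $d\le m/2$, both $(2-w)m-(1-w)d$ and $(2-w)m-3(1-w)d$ are positive. If $d\le0$, then (7) gives $\Delta'<0$.

Suppose that $d>0$. The last term of (8) is then strictly positive, and Proposition 1 gives
$$\begin{aligned}\Delta''&>-ywd\,[(2-w)m-3(1-w)d]+y[(1-w)t_2+wz_2]\\&\ge-ywd\,[(2-w)m-(1-w)d]+y[(1-w)t_2+wz_2]\\&=-y\Delta'.\qquad\blacksquare\end{aligned}$$

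By Proposition 2, $\Delta''>0$ at every zero of $\Delta'$ in $(0,\infty)$. Every zero is thus a crossing from negative to positive values, so there is at most one. Together with continuity at $r=0$, this proves Theorem 1. $\blacksquare$

**Remark 2.** Since $\Phi'=t_1$, inequality (11) says that $\mathrm d^2\Delta/\mathrm d\Phi^2>0$. Here $e^{-\Phi}$ is the probability that a packet entering service is delivered. Thus, for GGC service, the average AoI is convex in the logarithm of this probability wherever more preemption lowers the throughput. Everywhere else, it decreases with $\theta$.

### C. Proof of Corollary 1

(i) By the preceding argument, $\theta^*=1$ if and only if $\Delta'\le0$ at $r=\lambda$. Keep the notation $c=rt_1$ and $v=ry$. Differentiating the second form of (6) at $r=\lambda$ gives
$$r^2L\Delta'=c-1+(1+c)L^2=(1+L^2)(c-\tanh\Phi).$$
This proves the criterion (3).

At any $r$ where $c=\tanh\Phi$, inequality (9) gives
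$$\ell(v)\le\frac{\operatorname{artanh}c}{c}=\sum_{j\ge0}\frac{c^{2j}}{2j+1}<\ell(c^2).$$
Hence $v<c^2$, and at that point
$$r\,(c-\tanh\Phi)'=c(c^2-v)>0.$$
The function $c-\tanh\Phi$ therefore has at most one zero, at which it crosses upward. This gives the threshold $\lambda_1$.

(ii) If $u_2=\infty$, then $\Delta=\infty$ at $\theta=0$. If $u_2<\infty=u_3$, then $z_2\to\infty$ as $r\downarrow0$, while the other quantities in (7) have finite limits and $w$ stays bounded away from zero. In both cases $\theta^*>0$.

If $u_3<\infty$, rescale time so that $u_1=1$. As $r\downarrow0$,
$$m\to1,\quad w\to\frac\rho{1+\rho},\quad d\to1-\frac\beta2,\quad t_2\to\beta-1,\quad z_2\to\frac\gamma3-\frac{\beta^2}4>0.$$
Substitution in (7) shows that (4) is equivalent to $\Delta'(0+)\ge0$. Theorem 1 now settles the cases in which $\Delta'(0+)\ne0$.

If $\Delta'(0+)=0$, then (7) forces $d(0+)>0$. By (11), $\Delta'/t_1$ is strictly increasing near zero, starting from the limit zero. Hence $\Delta'>0$ near zero, and $\theta^*=0$. $\blacksquare$

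### D. Proof of Theorem 2

Say that a function $h$ *has $n$ peaks* if there are points $x_0<\dots<x_{2n}$ in its domain such that
$$h(x_{2j-1})>\max\{h(x_{2j-2}),h(x_{2j})\},\qquad j=1,\dots,n.$$
For nonnegative functions $g$ and $p$, we regard $g/p$ as a function with values in $[0,\infty]$, defined where $g+p>0$. Write $Ig(x)=\int_0^xg(t)\,dt$.

**Lemma 2.** *Let $g,p:(0,\infty)\to[0,\infty)$ be integrable on bounded intervals. If $Ig/Ip$ has $n$ peaks, then so does $g/p$.*

*Proof.* Let $x_0<\dots<x_{2n}$ exhibit the peaks, and put $h_i=Ig(x_i)/Ip(x_i)$. Since $h_0<h_1$, we have $Ip(x_0)>0$, so every $h_i$ is finite. For $i\ge1$,
$$\int_{x_{i-1}}^{x_i}(g-h_ip)\,dt=(h_i-h_{i-1})\,Ip(x_{i-1}).$$
Thus $(x_{i-1},x_i)$ contains a point where $g/p>h_i$ if $i$ is odd, and a point where $g/p<h_i$ if $i$ is even.

Also, $\int_0^{x_0}(g-h_0p)\,dt=0$ and $Ip(x_0)>0$. Hence $(0,x_0)$ contains a point where $p>0$ and $g/p\le h_0$. These $2n+1$ points exhibit $n$ peaks of $g/p$. $\blacksquare$

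On the interval where $\bar F>0$, define
$$J(t)=t+\frac{\bar F(t)}{f_U(t)}\in(0,\infty].$$
If $f_U$ is nonincreasing on $[s,t]$, then $\bar F(s)\le(t-s)f_U(s)+\bar F(t)$, and so
$$J(s)\le t+\frac{\bar F(t)}{f_U(s)}\le J(t).$$
If $f_U$ is nondecreasing on $[s,t]$, these inequalities reverse. The conclusions also hold when $f_U$ takes the values $0$ or $\infty$.

On each interval $[\xi_{2j-2},\xi_{2j}]$, the function $J$ is therefore first nonincreasing and then nondecreasing. The open interval spanned by any peak must then contain one of the $n-1$ points $\xi_2,\xi_4,\dots,\xi_{2n-2}$. Hence $J$ does not have $n$ peaks.

Put $p=f_U$ and $g=\bar F+tf_U$ on the set where $\bar F>0$ and $f_U<\infty$, and put $p=g=0$ elsewhere. Then $g/p$ is a restriction of $J$. By (5) and dominated convergence,
$$\bar A-a=\frac{\int e^{-rt}g\,dt}{\int e^{-rt}p\,dt}=\lim_{k\to\infty}\frac{\int(1-rt/k)_+^k\,g\,dt}{\int(1-rt/k)_+^k\,p\,dt}=\lim_{k\to\infty}\frac{I^{k+1}g(k/r)}{I^{k+1}p(k/r)}.\tag{12}$$
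Having $n$ peaks is a finite system of strict inequalities, and it is unaffected by reversing the order of the points. If $\bar A$ had $n$ peaks on $(0,\infty)$, so would $I^{k+1}g/I^{k+1}p$ for large $k$. Repeated use of Lemma 2 would then give $n$ peaks of $J$. Hence $\bar A$ does not have $n$ peaks.

*The constant case.* By analyticity and uniqueness of Laplace transforms, $\bar A-a$ equals a constant $c$ on some interval if and only if $\bar F(t)=(c-t)f_U(t)$ almost everywhere. This equation makes $\bar F(t)/(c-t)$ constant on $(0,c)$, so $U$ is uniform on $[0,c]$. Conversely, that distribution satisfies the equation.

*Parts (i) and (ii).* In all other cases, $\bar A$ is constant on no interval. Between any two local minimizers there is then a point where $\bar A$ exceeds both of their values. Thus $n+1$ local minimizers would give $n$ peaks; a minimizer at $r=0$ can be moved slightly to the right by continuity. This proves (i).

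For $n=1$, a continuous function with no peak and no interval of constancy is strictly unimodal. If $f_U$ is nonincreasing, then $J$ is finite and nondecreasing, and (12) reads $\bar A=a+\mathbb E[J(T)]$. Since $T$ decreases stochastically with $r$, the function $\bar A$ is nonincreasing, and hence strictly decreasing. This proves (ii).

*Attainment.* For $j=0,\dots,n-1$, let $U$ be uniform on $[\epsilon^j,2\epsilon^j]$ with probability proportional to $\epsilon^j$. Take $\lambda=\epsilon^{-n}$. At each point $r=\epsilon^{-j}$,
$$m+t_1\le\frac2{rL}\le\frac{2e^2}{1-\epsilon}.$$
At each point $r=\epsilon^{-j-1/2}$, we have $rL\le\sum_{i<n}r\epsilon^ie^{-r\epsilon^i}\to0$ as $\epsilon\to0$, and so $m\to\infty$. For small $\epsilon$, these alternating low and high values give $n$ local minima. $\blacksquare$

### E. Proof of Theorem 3

(i) Let
$$\psi(t)=\frac{t^2}2+\frac{t^2}4\cos(\ln t).$$
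Since $\int_0^\infty e^{-\psi}dt\ge\int_0^\infty e^{-3t^2/4}dt=\sqrt{\pi/3}>1$, there is a finite $t_0$ for which $f_U=e^{-\psi}\mathbf 1_{(0,t_0]}$ is a density. It is decreasing and log-concave, because
$$\frac{\mathrm d\psi}{\mathrm dt}=t\Big(1+\frac{2\cos\ln t-\sin\ln t}4\Big)>0,\qquad \frac{\mathrm d^2\psi}{\mathrm dt^2}=1+\frac{\cos\ln t-3\sin\ln t}4>0.$$

Uniformly in $t>0$, we have $f_U(t)=1-t^2/2-\frac14\operatorname{Re}t^{2+\mathrm i}+O(t^4)$. As $r\to\infty$, this gives
$$\frac1{rL}=1+\frac{1+K\cos(\ln r-\varphi)}{r^2}+O(r^{-4}),$$
$$t_1=\frac1r+O(r^{-3}),\qquad m=1+O(r^{-1}),$$
where $Ke^{\mathrm i\varphi}=\Gamma(3+\mathrm i)/4$ and $K>0$. Uniformly in $0<a\le1/r$,
$$\Big(\frac1r-a\Big)\frac{a+t_1}{a+m}=\frac1{r^2}-a^2+O(r^{-3}).$$
The nonoscillating terms of order $r^{-2}$ cancel in (6). Hence, uniformly in $\lambda\ge r$,
$$\Delta=1+\frac1{\lambda^2}+\frac{K\cos(\ln r-\varphi)}{r^2}+O(r^{-3}).$$

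Put $r_j=e^{\varphi+j\pi}$. There is a $j_0$, independent of $\lambda$, such that $\Delta-1-\lambda^{-2}$ has sign $(-1)^j$ at $r_j$ whenever $j\ge j_0$ and $r_j\le\lambda$. Each interval $(r_{2j},r_{2j+2})$ in this range contains a local minimum. There are at least $(\ln\lambda)/(2\pi)-C$ such intervals.

(ii) For $\alpha>0$, consider the generalized Dickman distribution, which has Lévy density $\alpha t^{-1}\mathbf 1_{(0,1]}(t)$. It is self-decomposable, and as $r\to\infty$,
$$\Phi(r)=\alpha\int_0^1\frac{1-e^{-rt}}t\,dt=\alpha\ln(\kappa r)+O(e^{-r}),\qquad t_1=\frac{\alpha(1-e^{-r})}r,$$
where $\ln\kappa$ is Euler's constant.

For $\alpha=1$, the second expression in (6) with $a=0$ equals
$$\kappa-\frac1{\kappa r^2}+O(r^{-3}).$$
We can therefore fix $0<r_1<r_2$ such that this expression is smaller at $r_1$ than at $r_2$. By continuity, there is an $\alpha<1$ for which $\Delta(r_1)<\Delta(r_2)$ for all sufficiently small $a$. Fix this $\alpha$.

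For large $\lambda$, a minimizer of $\Delta$ over $[0,r_2]$ lies in $[0,r_2)$, so it is a local minimizer on $[0,\lambda]$. Since $\Delta\ge t_1$ and $t_1$ is decreasing, its value is at least $c_0=t_1(r_2)$. At $\theta=1$, however,
$$\Delta=\frac1{\lambda L(\lambda)}\sim\kappa^\alpha\lambda^{\alpha-1}\to0.\qquad\blacksquare$$

## IV. Examples

Corollary 1 identifies the loads at which the optimal probability is interior.

*Erlang service.* For shape 2, put $x=1+\rho/2$. Condition (3) reduces to $x^3-x-2\le0$, and (4) never holds. For shape 3, put $x=1+\rho/3$. Condition (3) reduces to $2x^5+x^4-x^2-2x-3\le0$, and (4) reduces to $\rho^2-2\rho-9\ge0$. Rounded to two decimals, the ranges are as follows.

| Service time | $\theta^*=1$ | $0<\theta^*<1$ | $\theta^*=0$ |
|---|---|---|---|
| Erlang, shape 2 | $\rho\le1.04$ | $\rho>1.04$ | never |
| Erlang, shape 3 | $\rho\le0.57$ | $0.57<\rho<4.16$ | $\rho\ge4.16$ |

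*Log-normal service.* In [3] and [7], $\ln U$ has standard deviation $0.75$. Then $\beta=e^{9/16}<2$ and $\gamma=e^{27/16}>3$, so (4) fails. Hence $\theta^*>0$ at every arrival rate.

*Dependence on the arrival rate.* Let $U$ be the constant $1-1/7600$ plus a gamma variable with mean $1/7600$ and scale $76$. This is a GGC with $u_1=1$, $\beta=1.01$, and $\gamma=2.55$. At $\lambda=1$, the left side of (4) is $0.86$ and the right side exceeds $0.875$, so $\theta^*=0$. For every $\lambda\ge2$, the left side exceeds $0.85$ and the right side is below $0.84$, so $\theta^*>0$. The optimal probability therefore need not decrease with the arrival rate.

## V. Conclusions

For GGC service times, including the log-normal and gamma families, the average AoI is strictly unimodal in the preemption probability, and two explicit inequalities decide whether its minimizer is an endpoint. For the average PAoI, a density with one mode suffices, apart from the uniform case in which preemption has no effect. For the average AoI, even a decreasing log-concave density can produce arbitrarily many local minima as the arrival rate grows.

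We have not characterized all service times for which the average AoI is unimodal. Whether the optimal probability decreases with the arrival rate for every log-normal distribution also remains open.
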